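# Separating gradient and matrix-vector complexity for cone-constrained convex programming over an arbitrary compact convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many gradient evaluations, and how many products with the constraint matrix, a deterministic method needs to find a nearly feasible and nearly optimal point of a cone-constrained convex program over a known compact convex set. Norms are Euclidean and only oracle calls are counted. The sequential fat-shattering widths of the set and of the cone define numbers $n_f$ and $n_A$ that bound the two counts from below, up to a logarithmic factor.

For convex quadratic objectives, every set and every cone, we show that one method needs only $n_f$ gradients and $n_A+n_f$ products, up to logarithmic factors that do not depend on the dimension. For equality constraints, $n_A$ products suffice. Hence the total count is always nearly optimal. The two counts are nearly optimal simultaneously if $n_A\ge n_f$ or the constraints are equations.

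For general smooth convex objectives we obtain separate bounds in terms of regularized widths. They are nearly optimal when the widths of the set decay no faster than $1/N$ and the cone is as wide as an orthant. No Lagrange multiplier is required.

**Keywords:** convex programming, gradient sliding, quadratic penalty, level method, oracle complexity

**AMS subject classification:** 90C25, 90C20, 90C60, 68Q25

## 1 Introduction

We consider the convex program

$$f^*:=\min\{f(x):\ \mathcal A(x)\in\mathcal K^*,\ x\in X\},\tag{1}$$

where $X\subset\mathbb R^n$ is convex and compact with diameter at most $D$, and $f$ is convex with $L$-Lipschitz gradient. The map $\mathcal A(x)=Ax-b$ satisfies $\|A\|\le M$, and $\mathcal K^*$ is the dual of a closed convex cone $\mathcal K\subset\mathbb R^m$.

Lan and Monteiro [7] showed that the quadratic penalty method reaches infeasibility $\epsilon_p$ and optimality gap $\epsilon_o$ in

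$$\mathcal O\Big(D\sqrt{L/\epsilon_o}+MD/\epsilon_p+MD\sqrt{\|\lambda^*\|/(\epsilon_p\epsilon_o)}\Big)$$

iterations, where $\lambda^*$ is a Lagrange multiplier. Every iteration calls both oracles, the gradient of $f$ and the products with $A$ and $A^T$. The bound sees $X$ only through its diameter and does not see $\mathcal K$ at all.

Two later lines of work address these features. Gradient sliding [6, 8] separates the oracles, so that the number of gradients no longer depends on $A$. Its rates, $\epsilon^{-1/2}$ gradients and $\epsilon^{-1}$ products, cannot be improved on a Euclidean ball [12, 13].

The second line shows that smaller sets admit faster rates. Bullins, Guzmán, Martínez-Rubio and Molina [3] bound the complexity of Lipschitz minimization through the sequential fat-shattering dimension. Martínez-Rubio and Guzmán [10] attain the resulting rates efficiently on $\ell_p$ balls by chasing nested convex sets. Loginov et al. [9] obtain the rates $N^{-3}$ for smooth minimization and $N^{-2}$ for saddle-point problems on $\ell_1$ balls, and treat quadratics on $\ell_p$ balls. Karmarkar, O'Carroll and Sidford [4] solve matrix games on a simplex with about $\epsilon^{-2/3}$ products. Each of these results counts calls to a single oracle.

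In this paper we show that the two improvements can be had together, on an arbitrary set. In Section 2 we define a number $n_f$, depending only on $X$ and $L/\epsilon_o$, and a number $n_A$, depending only on $X$, $\mathcal K$ and $M/\epsilon_p$. Up to logarithmic factors, we prove the following for deterministic methods.

- Every method needs $n_f$ gradients and $n_A$ products in the worst case (Theorem 12).
- If $f$ is quadratic, then for every $X$ and $\mathcal K$ one method uses $n_f$ gradients and $n_A+n_f$ products (Theorem 9). For equality constraints, $n_f$ gradients and $n_A$ products suffice (Theorem 10).
- For general smooth $f$, separate counts hold with regularized widths (Theorem 10). They match the lower bounds under a condition on $X$ and $\mathcal K$ (Corollary 13).

For example, a smooth function can be minimized over a simplex, subject to linear inequalities, with about $(L/\epsilon_o)^{1/3}$ gradients and $(M/\epsilon_p)^{2/3}$ products. Operations with the known sets $X$ and $\mathcal K$ are not charged, and we make no claim about running time.

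Running one geometry-adapted method inside another would multiply their costs. We avoid this with a rule that places centers in a shrinking convex set on two clocks, a slow one and a fast one. On each clock it has nearly the accuracy that would be possible with that clock alone (Proposition 5). The rule needs widths that decay slowly. Proposition 3 shows that every convex set has the required property modulo a small subspace, on which a linear oracle can be learned outright.

Section 2 fixes the model and the widths, and Section 3 develops the tools. Section 4 presents the method. Section 5 proves the lower bounds and gives examples. The Appendix proves Proposition 3.

### 1.1 Notation and terminology

Vector norms are Euclidean and matrix norms are spectral. We write $P_S$ for the orthogonal projection onto a subspace $S$, and $\sigma_U$ and $d_U$ for the support and distance functions of a set $U$. Also, $[a]^+=\max\{a,0\}$ and $\log=\log_2$. The letter $\gamma$ denotes a standard Gaussian vector, and $C$ an absolute constant that may change from line to line. For $N\ge1$ put $N^\sharp:=N\log^2(2N)$.

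## 2 Problem of interest

We make the following assumptions.

**A.1)** Problem (1) is feasible, and the origin is chosen so that $0\in X$.

**A.2)** $\|\nabla f(0)\|\le G$, where $G\ge LD$. The tolerances satisfy $0<\epsilon_p\le MD$ and $0<\epsilon_o\le LD^2$.

Set $\Lambda:=\log(2+MD/\epsilon_p+GD/\epsilon_o)$ and $Y:=\{y\in-\mathcal K:\|y\|\le1\}$. Then $d_{\mathcal K^*}=\sigma_Y$ [7, Proposition 1].

A method is deterministic and knows $X$, $\mathcal K$, $b$ and the numerical parameters. A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *product* returns $Ax$ or $A^Ty$. We call $f$ *quadratic* if it has a constant Hessian $H$ on $\mathbb R^n$ with $0\preceq H\preceq LI$. Such an $f$ may be queried anywhere.

**Definition 1 ([7]).** A point $x\in X$ is an $(\epsilon_p,\epsilon_o)$-*primal solution* if $d_{\mathcal K^*}(\mathcal A(x))\le\epsilon_p$ and $f(x)\le f^*+\epsilon_o$.

**Definition 2.** A *tree* of depth $0$ in a bounded set $U$ is a point of $U$, called its leaf. A tree of depth $N+1$ and *gap* $\alpha>0$ consists of two trees of depth $N$ and gap $\alpha$ and a *direction* $g$ with $\|g\|\le1$. We require $\langle g,u-u'\rangle\ge\alpha$ for all leaves $u$ of the first tree and $u'$ of the second.

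Let $\operatorname{dep}(U,\alpha)$ be the largest depth of a tree in $U$ with gap $\alpha$. The *width* $s_N(U)$ is the supremum of the gaps of trees of depth $N$ in $U$, or $0$ if there is none. The *regularized width* is $\bar s_N(U):=\max_{1\le d\le N}d\,s_d(U)/N$.

Thus $\operatorname{dep}$ is the sequential fat-shattering dimension [14] of the class of linear functions indexed by $U$. The widths are nonincreasing in $N$ and at most the diameter. Each level of a tree adds at least $\alpha^2/4$ to the variance of a uniformly random leaf. Hence

$$s_N(U)\le\bar s_N(U)\le2\varrho/\sqrt N\quad\text{if $U$ lies in a ball of radius }\varrho.\tag{2}$$

Our bounds use the following positive integers:

$$\begin{aligned}
n_f&:=\min\{N:\ L\,s_N(X)^2\le2^{17}\epsilon_oN\},& n_A&:=\min\{N:\ M\,s_N(X)\,s_N(Y)\le2^9\epsilon_p\},\\
\bar n_f&:=\min\{N:\ L\,\bar s_N(X)^2\le2^{17}\epsilon_oN\},& \bar n_A&:=\min\{N:\ M\,\bar s_N(X)\le2^8\epsilon_p\sqrt N\}.
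\end{aligned}$$

By (2), $n_f\le\bar n_f\le1+D\sqrt{L/\epsilon_o}$ and $n_A\le\bar n_A\le1+MD/\epsilon_p$. In particular, all four have logarithm $\mathcal O(\Lambda)$.

## 3 Technical results

The first subsection concerns trees and the second constructs the centers. The third describes how gradient calls are turned into cuts.

### 3.1 Trees, predictors and flattening subspaces

A *predictor* reads vectors $g_1,g_2,\dots$ of norm at most one and outputs a number after each. It is $\alpha$-*accurate* for $u$ on a sequence if its $t$-th output is within $\alpha$ of $\langle g_t,u\rangle$ for all $t$. The next lemma is a form of the sequential covering bound of [14].

**Lemma 1.** *Let $U\neq\emptyset$ have diameter at most $D$. There is a family of at most $(1+T(D/\alpha+2))^{\operatorname{dep}(U,\alpha)}$ predictors such that, for each $u\in U$ and each sequence of length at most $T$, some member is $\alpha$-accurate.*

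*Proof.* A predictor keeps a set $U'$, initially $U$. Given $g$, it splits $U'$ according to the interval $[j\alpha,(j+1)\alpha)$ containing $\langle g,\cdot\rangle$. Two nonempty parts with nonadjacent intervals cannot both have depth $\operatorname{dep}(U',\alpha)$. So some number is within $\alpha$ of all values on parts of full depth, and this is the default output.

A *hint* specifies a time and an interval. At that time the predictor outputs the midpoint of the interval and replaces $U'$ by the corresponding part. For a given $u$, supply a hint whenever its part has smaller depth. At most $\operatorname{dep}(U,\alpha)$ hints are needed, each with at most $T(D/\alpha+2)$ possible values. ∎

**Lemma 2.** *Fix a tree of depth $d$ and gap $\alpha$ in a set of diameter at most $D$. There is a subadditive function $\nu$ on sets $U$ of leaves with the following properties.*

*a) The set of all leaves has $\nu\ge(3/2)^d$.*

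*b) For a unit vector $v$ and $\eta>0$, there is $U'\subset U$ with $\nu(U')\ge\nu(U)/(1+D/\eta)$ on which $\langle v,\cdot\rangle$ varies by at most $\eta$.*

*c) Suppose that $\nu(U)>1$ and $F$ is a subspace with $\operatorname{diam}P_FU\le\alpha/2$. Then there are a unit vector $v\perp F$ and sets $U_\pm\subset U$ with $\nu(U_\pm)\ge\nu(U)/3$ and $\langle v,u_+-u_-\rangle\ge\alpha/2$ for all $u_\pm\in U_\pm$.*

*Proof.* For a subtree of depth $j$, count its leaves in $U$ and multiply by $(3/4)^j$. Let $\nu(U)$ be the maximum over all subtrees. Subadditivity, a) and b) are immediate.

If $\nu(U)>1$, a maximizing subtree is not a leaf. By maximality, each of its halves holds at most $3/4$, hence at least $1/4$, of its leaves in $U$. These leaves form $U_\pm$. For the direction $g$ of the subtree, $\langle P_{F^\perp}g,u_+-u_-\rangle\ge\alpha/2$. Normalize $P_{F^\perp}g$ to obtain $v$. ∎

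**Definition 3.** A subspace $S$ is $(\delta,N)$-*flattening* for $X$, where $N\ge1$, if $\dim S\le N$ and

$$\operatorname{dep}(P_{S^\perp}X,\alpha)\le N\delta/\alpha\qquad\text{for all }\alpha\ge\delta .$$

This implies $\operatorname{diam}P_{S^\perp}X\le N\delta$. The subspace $\{0\}$ is $(\delta,N)$-flattening whenever $\delta>\bar s_N(X)$. Indeed, a tree of gap $\alpha\ge\delta$ then has depth $d<N$, so $d\alpha\le N\bar s_N(X)$. The next result, proved in the Appendix, needs information at one scale only.

**Proposition 3.** *Let $X$ be convex and compact with diameter at most $D$, and let $\operatorname{dep}(X,\delta)\le k$, where $k\ge1$. Then $X$ has a $(\delta,N)$-flattening subspace with $N\le Ck\log^4(2+k+D/\delta)$.*

### 3.2 Centers on two clocks

Let $S_i$ be $(\delta_i,N_i)$-flattening for $X$, for $i=1,2$. A *move* is a triple $(h,g,\theta)$ with

$$h\perp S_1,\quad\|h\|\le1/\delta_1,\qquad g\perp S_2,\quad\|g\|\le1/\delta_2,\qquad\theta\in\mathbb R .$$

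Its *loss* is the function $\psi(u):=[\theta-\langle h+g,u\rangle]^+$. The following lemma is an offset inequality of the kind used in [3].

**Lemma 4.** *Let $T\ge\max\{N_1^\sharp,N_2^\sharp\}$. Let $\psi_1,\dots,\psi_T$ be the losses of random moves adapted to a filtration $(\mathcal F_t)$ of a finite probability space. For fixed $x$, put $\bar\psi_t(x):=\mathbb E[\psi_t(x)\mid\mathcal F_{t-1}]$. Then every $\mathcal F_T$-measurable $u\in X$ satisfies*

$$\mathbb E\sum_t\bar\psi_t(u)\le20\,\mathbb E\sum_t\psi_t(u)+CT .$$

*Proof.* Generate the process by drawing, at each time, two conditionally independent candidates for the next atom of the filtration. A fair coin then selects one. If $\psi_t'$ is the loss of the discarded candidate, then $\mathbb E\psi'_t(u)=\mathbb E\bar\psi_t(u)$.

Put $N=\max\{N_1,N_2\}$ and fix $a\in\{1,2,4,\dots\}$. Apply Lemma 1 to the sets $P_{S_i^\perp}X$ with $\alpha=a\delta_i$. Combining the two families gives a family $\mathcal P_a$ in which some member predicts $\langle h+g,u\rangle$ to within $2a$ for all $2T$ candidates. We have $\log|\mathcal P_a|\le C(N/a)\log(2T)$, and $|\mathcal P_a|=1$ for $a>N$.

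Say that a predictor flags a candidate if its predicted loss exceeds $3a$. Flags are determined before the coin is tossed. For each predictor, form a product with a factor $3/2$ for each flagged discarded candidate and a factor $1/2$ for each flagged selected one. At each time the expected factor is $1$ or $3/4$, so the product has mean at most one. By Jensen's inequality, the largest product has expected logarithm at most $\log|\mathcal P_a|$.

An accurate predictor flags every loss above $5a$, and only losses above $a$. Therefore

$$\mathbb E\,\#\{t:\psi'_t(u)>5a\}\le2\,\mathbb E\,\#\{t:\psi_t(u)>a\}+2\log|\mathcal P_a| .$$

Multiply by $5a$ and sum over $a$. For $s\ge0$ we have $s\le5+\sum_a5a\mathbf 1_{s>5a}$ and $\sum_aa\mathbf 1_{s>a}\le2s$. This gives the assertion with remainder $5T+CN\log(2N)\log(2T)$, which is at most $CT$ because $T\ge N^\sharp$. ∎

Divide the times $1,\dots,T$ into $J$ consecutive blocks of length $B$, and let $k(t)$ be the block of time $t$. A *center rule* chooses $z_k\in X$ at the start of block $k$, and $p_t\in X$ before the $t$-th move. Its choices depend only on earlier moves.

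**Proposition 5.** *There is an absolute constant $C_0\geq1$ such that, if $J\ge N_1^\sharp$ and $T\ge N_2^\sharp$, some center rule satisfies, for every sequence of moves,*

$$\sum_{t=1}^T\big(\theta_t-\langle h_t,z_{k(t)}\rangle-\langle g_t,p_t\rangle\big)\le400\min_{u\in X}\sum_{t=1}^T\psi_t(u)+C_0T.\tag{3}$$

*Proof.* Consider the game in which the rule minimizes the left side of (3) less $400\min_u\sum_t\psi_t(u)$. As in [1], we first pass to random moves. We claim that the value is at most the supremum, over finite adapted processes of moves, of

$$\mathbb E\Big[\sum_t\big(\theta_t-\sigma_X(\bar g_t)\big)-\sum_k\sigma_X(\bar H_k)-400\min_{u\in X}\sum_t\psi_t(u)\Big].\tag{4}$$

Here $\bar g_t,\bar h_t,\bar\theta_t$ are conditional means given $\mathcal F_{t-1}$. The vector $\bar H_k$ is the conditional mean of $\sum_{k(t)=k}h_t$ at the start of block $k$.

To prove the claim, argue backward over the rule's decisions. Inductively, the value just after a decision is at most a supremum, over random continuations, of functions that are affine in the points already chosen. By the minimax theorem, minimization over the last chosen point commutes with this supremum once finite mixtures are allowed. A mixture of continuations is a continuation whose index is revealed with its first move.

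Minimizing over $p_t$ produces $-\sigma_X(\bar g_t)$, and minimizing over $z_k$ produces $-\sigma_X(\bar H_k)$. In the latter case, mixing also averages the means $\bar g_t$ of the first move. By convexity of $\sigma_X$, this can only increase the expression. The claim follows.

Now fix a process, and let $u$ be the minimizer in (4). Define

$$\Psi_k(x):=\Big[\sum_{k(t)=k}\big(\bar\theta_t-\sigma_X(\bar g_t)-\langle\bar h_t,x\rangle\big)\Big]^+,$$

and let $\bar\Psi_k(x)$ be its conditional mean at the start of block $k$. By Jensen's inequality, the first two sums in (4) together have expectation at most $\mathbb E\sum_k\bar\Psi_k(u)$. Jensen's inequality also gives $\Psi_k\le\sum_{k(t)=k}\bar\psi_t$ on $X$.

The function $\Psi_k/B$ is the loss of a move with $g=0$. We may therefore apply Lemma 4 first to the $J$ blocks, using $(S_1,\delta_1,N_1)$ in both roles, and then to the $T$ steps:

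$$\mathbb E\sum_k\bar\Psi_k(u)\le20\,\mathbb E\sum_k\Psi_k(u)+CBJ\le20\,\mathbb E\sum_t\bar\psi_t(u)+CT\le400\,\mathbb E\sum_t\psi_t(u)+21CT .$$

So the value is at most $21CT$, and a rule within $1$ of the value satisfies (3). ∎

### 3.3 Level cuts

Let $\phi$ be convex with $L_\phi$-Lipschitz gradient on $X$. Fix a level $\ell$, a subspace $S$ and a radius $\rho>0$. We consider the following protocol, with at most $J$ blocks of at most $B$ steps each and $T=BJ$.

At the start of block $k$ we receive a center $z_k\in X$. We return a *cut*, that is, a closed convex set containing $\{x\in X:\phi(x)\le\ell\}$. At some steps $t$ of the block, a point $w_t\in X$ is *accepted*. It lies in this cut and satisfies $\|P_{S^\perp}(w_t-z_k)\|\le\rho$.

The first lemma learns a lower model of the Hessian, as the quadratic methods discussed in [9] do. It allows the averaging weights to be chosen afterward.

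**Lemma 6.** *Let $\phi$ be quadratic. With at most $1+\dim S+2J$ gradient calls, one can produce cuts such that every convex combination $\bar x=\sum\omega_tw_t$ with all $\omega_t\le1600/T$ satisfies*

$$\phi(\bar x)\le\ell+CL_\phi\rho^2\log^3(2T)/J .$$

*Proof.* Write $\phi(x)=a(x)+\frac12\|H^{1/2}x\|^2$ with $a$ affine, and put $d_t:=P_{S^\perp}(w_t-z_{k(t)})$. We maintain a subspace $F$, initially $S$, on which $H$ is known. Each dimension costs one call.

At the start of block $k$, add $z_k$ to $F$. Let $\Sigma$ be the sum of $d_td_t^T$ over earlier accepted steps. While $P_{F^\perp}\Sigma P_{F^\perp}$ has an eigenvalue above $B\rho^2$, add a corresponding eigenvector to $F$. Each such addition lowers the trace of this matrix by more than $B\rho^2$, and each accepted step raises it by at most $\rho^2$. So at most $J$ eigenvectors are added overall.

Let $F_k$ be the resulting subspace and $\Pi_k$ the projection onto $H^{1/2}F_k$. The cut is $\{\phi_k\le\ell\}$, where

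$$\phi_k(x):=a(x)+\tfrac12\|\Pi_kH^{1/2}x\|^2=a(x)+\max_{v\in F_k}\{\langle Hv,x\rangle-\tfrac12\langle Hv,v\rangle\}\le\phi(x).$$

Let $E$ be the matrix with columns $e_t:=(I-\Pi_{k(t)})H^{1/2}w_t$. Since $w_t-d_t\in F_{k(t)}$, for $l\ge k(t)$ we have

$$(I-\Pi_l)e_t=(I-\Pi_l)H^{1/2}P_{F_l^\perp}d_t .$$

Hence, for each $l$, the matrix with columns $(I-\Pi_l)e_t$, $k(t)\le l$, has norm at most $\rho\sqrt{2L_\phi B}$.

Partition the columns of $E$ by blocks. Partition its rows by the ranges of $\Pi_{l+1}-\Pi_l$, where the projection after the last block is taken to be $I$. Then $E$ is block lower triangular, and we have just bounded its lower left corners. Repeated bisection splits the triangle into at most $2+\log J$ layers. Each layer consists of submatrices of such corners with disjoint rows and columns. Thus

$$\|E\|\le\eta:=(2+\log J)\rho\sqrt{2L_\phi B}.$$

Let $v=H^{1/2}\bar x$ and $b_t:=\|(I-\Pi_{k(t)})v\|$, which is nonincreasing in $t$. Splitting $v$ along $\Pi_{k(t)}$ and using $\phi_{k(t)}(w_t)\le\ell$ gives

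$$\phi(\bar x)=\sum_t\omega_t\big(a(w_t)+\langle v,H^{1/2}w_t\rangle-\tfrac12\|v\|^2\big)\le\ell+\frac{1600}T\sum_t\big[\langle v,e_t\rangle-\tfrac12b_t^2\big]^+ .$$

We have $\langle v,e_t\rangle\le b_t\eta$. So terms with $b_t\ge2\eta$ vanish, and terms with $b_t\le\eta/T$ sum to at most $\eta^2$.

Consider the terms with $b_t\in(r/2,r]$, the first of which occurs at time $t_0$. For these terms $v$ may be replaced by $(I-\Pi_{k(t_0)})v$, so $\sum\langle v,e_t\rangle^2\le r^2\eta^2$. Since $[s-r^2/8]^+\le2s^2/r^2$, they sum to at most $2\eta^2$. There are $\mathcal O(\log 2T)$ dyadic ranges to consider, and the result follows. ∎

The second lemma is a version of the accelerated level step [5], with rejected steps as in [9].

**Lemma 7.** *Let $S=\{0\}$ and $\beta\in(0,1)$. Start from $x=0$ and update $x\leftarrow(1-\beta)x+\beta w_t$ at each acceptance. With one gradient call per block, one can produce cuts such that, after $T/2$ acceptances,*

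$$\phi(x)\le\ell+e^{-\beta T/2}[\phi(0)-\ell]^++L_\phi B\beta\rho^2/2 .$$

*Proof.* Put $\tau=1-(1-\beta)^B\le B\beta$, and let $x$ be the iterate at the start of block $k$. The cut requires the linearization of $\phi$ at $(1-\tau)x+\tau z_k$ to be at most $\ell$.

If the block has an acceptance, it ends at $x^+=(1-\tau')x+\tau'\bar w$. Here $\tau'\le\tau$, and $\bar w$ is a convex combination of the points accepted in the block. Smoothness and the cut give

$$\phi((1-\tau)x+\tau\bar w)\le(1-\tau)\phi(x)+\tau\ell+L_\phi\tau^2\rho^2/2 .$$

By convexity, $\phi(x^+)-\ell\le(1-\tau')(\phi(x)-\ell)+\tau'L_\phi\tau\rho^2/2$. Iterate over the blocks. ∎

## 4 The two-clock level method

As in level-set methods [2], we guess the optimal value and bisect. Fix flattening subspaces $S_1,S_2$, integers $J\ge N_1^\sharp$ and $T=BJ\ge N_2^\sharp$ with $T$ even, and the rule of Proposition 5. Put $\rho_i:=2C_0\delta_i$. Every cut used below retains all feasible points of (1) with $f\le\ell$.

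**Level Procedure:**

0) Given $\ell$, set $\Omega=X$ and $t=1$.

1) Obtain $z_{k(t)}$ and $p_t$ from the rule. Intersect $\Omega$ with the level cuts due at this time, and put
$$W_t:=\{w:\ \|P_{S_1^\perp}(w-z_{k(t)})\|\le\rho_1,\ \|P_{S_2^\perp}(w-p_t)\|\le\rho_2\}.$$

2) Either *accept* a point $w_t\in\Omega\cap W_t$ or *reject*. Rejection is allowed only if $\Omega\cap W_t=\emptyset$, possibly after one more cut.

3) If $\Omega=\emptyset$, stop and report $\ell<f^*$. If $T/2$ points have been accepted, stop.

4) After an acceptance, give the rule the zero move. After a rejection, give it a move whose loss vanishes on $\Omega$ and for which $\theta-\langle h,z_{k(t)}\rangle-\langle g,p_t\rangle=2C_0$. Increase $t$ and go to step 1.

**end**

**Lemma 8.** *The move in step 4 exists, and the procedure stops within $T$ steps.*

*Proof.* After a rejection, each $w\in\Omega$ satisfies

$$\max_{h,g}\{\langle h,w-z_{k(t)}\rangle+\langle g,w-p_t\rangle\}\ge2C_0,$$

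where $h$ and $g$ range as in the definition of a move. By the minimax theorem, one pair works for all $w\in\Omega$. This gives the move.

Suppose that $T$ steps are completed without stopping. Any point of the final $\Omega$ has zero loss at all times. More than $T/2$ steps are rejections, so the left side of (3) exceeds $C_0T$. This is a contradiction. ∎

Call an implementation *successful* if $T/2$ acceptances always yield a point $x\in X$ with $f(x)\le\ell+\epsilon_o/2$ and $d_{\mathcal K^*}(\mathcal A(x))\le\epsilon_p$.

A successful implementation solves (1) in $\mathcal O(\Lambda)$ runs. Start from the interval $[f(0)-2GD,f(0)+2GD]$, which contains $f^*$, and run the procedure at its upper end. Then bisect, keeping a lower end that is at most $f^*$ and an upper end at which a point was returned. When the length is at most $\epsilon_o/2$, that point is an $(\epsilon_p,\epsilon_o)$-primal solution.

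### 4.1 Quadratic objectives and arbitrary cones

Here the objective runs on the slow clock and the constraint is tested at every step. A second center rule, for $Y$, exploits the shape of the cone.

**Theorem 9.** *Let $f$ be quadratic, and assume A.1 and A.2. For every $X$ and $\mathcal K$, an $(\epsilon_p,\epsilon_o)$-primal solution can be found with*

$$\mathcal O(n_f\Lambda^7)\ \text{gradient calls}\quad\text{and}\quad\mathcal O((n_A+n_f)\Lambda^7)\ \text{products}.$$

*Proof. Parameters.* Set

$$\delta_1=2^9\sqrt{\epsilon_on_f/L},\qquad\delta_2=s_{n_A}(X)+\frac{\epsilon_p}M,\qquad\delta_3=s_{n_A}(Y)+\frac{\epsilon_p}{MD}.$$

Then $\operatorname{dep}(X,\delta_1)<n_f$, both $\operatorname{dep}(X,\delta_2)$ and $\operatorname{dep}(Y,\delta_3)$ are less than $n_A$, and $M\delta_2\delta_3\le516\epsilon_p$. Proposition 3 gives $(\delta_i,N_i)$-flattening subspaces $S_1,S_2$ for $X$ and $S_3$ for $Y$, with $N_1=\mathcal O(n_f\Lambda^4)$ and $N_2,N_3=\mathcal O(n_A\Lambda^4)$.

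Let $\mu:=\lceil(8\cdot516\,C_0^2)^2\rceil$. Let $J$ be the least multiple of $2\mu$ above $C_1n_f\Lambda^6$, and put $B=\lceil n_A/n_f\rceil$ and $T'=T/(2\mu)$. For a large absolute constant $C_1$, we have $J\ge N_1^\sharp$, $T\ge N_2^\sharp$ and $T'\ge N_3^\sharp$. The error term of Lemma 6, with $L_\phi=L$ and $\rho=\rho_1$, is then at most $\epsilon_o/2$. In step 1 we use the cuts of that lemma for $\phi=f$ and $S=S_1$.

*The test in step 2.* Compute $A$ on $S_2$. Maintain a subspace $R\subset\mathbb R^m$, initially $S_3$, on which $A^T$ is known. After computing $Ap_t$, we know the affine map

$$\mathcal A_t(w):=\mathcal A(w)-P_{R^\perp}AP_{S_2^\perp}(w-p_t).$$

If $\Omega\cap W_t$ is empty, reject. Otherwise consider the compact convex set

$$Z_t:=\{\mathcal A_t(w)+\zeta:\ w\in\Omega\cap W_t,\ \zeta\perp R,\ \|\zeta\|\le M\rho_2\},$$

which contains $\mathcal A(\Omega\cap W_t)$.

If $Z_t$ misses $\mathcal K^*$, some $y\in-\mathcal K$ has positive inner product with every point of $Z_t$. Compute $A^Ty$ and impose the valid cut $\langle y,\mathcal A(\cdot)\rangle\le0$. This removes all of $\Omega\cap W_t$, so we reject.

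Otherwise choose $w_t$ and $\zeta$ as above with $\mathcal A_t(w_t)+\zeta\in\mathcal K^*$, and accept $w_t$. Compute $r_t:=\mathcal A(w_t)-\mathcal A_t(w_t)-\zeta$. Then

$$\mathcal A(w_t)-r_t\in\mathcal K^*,\qquad r_t\perp R,\qquad\|r_t\|\le2M\rho_2.\tag{5}$$

Finally, add $r_t$ to $R$. The vectors $r_t$ are therefore mutually orthogonal.

*The weights.* Divide the accepted steps into $T'$ consecutive groups of size $\mu$. Let $\hat w_j$ and $\hat r_j$ be the averages of $w_t$ and $r_t$ over group $j$. Then $\|\hat r_j\|\le\kappa:=2M\rho_2/\sqrt\mu$.

We run the rule of Proposition 5 for $Y$, with horizon $T'$, blocks of length one, and $(S_3,\delta_3,N_3)$ in both roles. Before group $j$ begins, add the rule's fast center to $R$. When the group ends, give the rule the move $(0,g_j,2C_0)$, where $g_j=\hat r_j/(\kappa\delta_3)$. By (5), $g_j$ is orthogonal to $S_3$ and to that center. So (3) yields

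$$\sum_j[\theta-\langle g_j,y\rangle]^+\ge\theta T'/800\qquad\text{for all }y\in Y\tag{6}$$

when $\theta=2C_0$. Applying this to the point $2C_0y/\theta\in Y$ extends (6) to all $\theta\ge2C_0$.

Let $\Delta$ be the set of probability vectors in $\mathbb R^{T'}$ with entries at most $800/T'$. Linear programming duality and (6) give, for each $y\in Y$,

$$\min_{\omega\in\Delta}\sum_j\omega_j\langle g_j,y\rangle=\max_\theta\Big\{\theta-\frac{800}{T'}\sum_j[\theta-\langle g_j,y\rangle]^+\Big\}\le2C_0 .$$

By the minimax theorem, one $\omega\in\Delta$ works for all $y\in Y$. Return $\bar x=\sum_j\omega_j\hat w_j$. By (5),

$$d_{\mathcal K^*}(\mathcal A(\bar x))\le\sigma_Y\Big(\sum_j\omega_j\hat r_j\Big)\le2C_0\kappa\delta_3=8C_0^2M\delta_2\delta_3/\sqrt\mu\le\epsilon_p .$$

Each accepted point has weight at most $800/(\mu T')=1600/T$. So Lemma 6 gives $f(\bar x)\le\ell+\epsilon_o/2$, and the implementation is successful. One run uses $\mathcal O(J)$ gradient calls and $\mathcal O(T)$ products. ∎

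### 4.2 A variant based on the quadratic penalty

The quadratic penalty $\varphi(x):=\frac12d_{\mathcal K^*}(\mathcal A(x))^2$ is convex with $M^2$-Lipschitz gradient [7, Section 4]. A gradient call for $\varphi$ costs two products. Instead of adding a multiple of $\varphi$ to $f$, we impose $\varphi\le0$ as a second level constraint. Either function can then use the slow clock.

**Theorem 10.** *Assume A.1 and A.2.*

*a) For every $f$, $X$ and $\mathcal K$, an $(\epsilon_p,\epsilon_o)$-primal solution can be found with $\mathcal O(\bar n_f\Lambda^7)$ gradient calls and $\mathcal O(\bar n_A\Lambda^7)$ products.*

*b) If $f$ is quadratic and $\mathcal K^*=\{0\}$, then for every $X$ it can be found with $\mathcal O(n_f\Lambda^7)$ gradient calls and $\mathcal O(n_A\Lambda^7)$ products.*

*Proof.* a) Give $f$ the level $\ell$, the budget $\bar n_f$ and the scale $2^9\sqrt{\epsilon_o\bar n_f/L}$. Give $\varphi$ the level $0$, the budget $\bar n_A$ and the scale $2^9\epsilon_p\sqrt{\bar n_A}/M$. Number the two functions so that their budgets satisfy $k_1\le k_2$, and call their scales $\delta_1,\delta_2$. Since $\delta_i>\bar s_{k_i}(X)$, the subspace $\{0\}$ is $(\delta_i,k_i)$-flattening.

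Let $J$ be the least even integer above $C_1k_1\Lambda^6$, and put $B=\lceil k_2/k_1\rceil$. Generate cuts by Lemma 7, with $\beta=8\Lambda/T$ and a common iterate $x$. The first function uses the centers $z_k$. The second uses the centers $p_t$ and blocks of length one. In step 2, accept any point of $\Omega\cap W_t$ if there is one.

We have $f(0)-\ell\le2GD$ and $\varphi(0)\le M^2D^2/2$. So the exponential terms in Lemma 7 are at most $\epsilon_o/4$ and $\epsilon_p^2/4$. Function $i$ has a horizon of at least $C_1k_i\Lambda^6$ blocks. Its remaining error term is therefore at most $\epsilon_o/4$ or $\epsilon_p^2/4$, respectively, when $C_1$ is large. The implementation is successful and calls function $i$ only $\mathcal O(k_i\Lambda^6)$ times per run.

b) If $n_A>m$, determine $A$ with $m$ products and apply Theorem 9 without further products.

Otherwise, the unit ball $Y$ contains an $n_A$-dimensional cube of edge $2/\sqrt{n_A}$. Hence $Ms_{n_A}(X)\le2^8\epsilon_p\sqrt{n_A}$. Repeat a) with the budgets $n_f$ and $n_A$. Now $\delta_i>s_{k_i}(X)$, so Proposition 3 supplies flattening subspaces with $N_i=\mathcal O(k_i\Lambda^4)$. Both functions are quadratic. Use Lemma 6 for both, and return the average of the accepted points. ∎

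## 5 Lower bounds and optimality

We use a bidiagonal instance, as in [12, 13]. On a general set there need not be a ball in which to rotate it. The next lemma supplies its coordinates adaptively.

**Lemma 11.** *Let $X\ni0$ be convex with diameter at most $D$. Suppose that it contains a tree of gap $\alpha$ and depth at least $Cq\log(2qD/\alpha)$. Then there is a strategy that, in round $j=1,\dots,q$, receives a vector $a_j$ and returns a unit vector $v_j$ and a number $\xi_j\ge\alpha/16$, such that:*

*a) $v_j$ is orthogonal to $a_1,\dots,a_j$ and to $v_1,\dots,v_{j-1}$;*

*b) at the end, some $x^*\in X$ satisfies $\langle v_j,x^*\rangle=\xi_j$ for all $j$.*

*Proof.* Keep a set $U$ of leaves and a subspace $F$, whose dimension will not exceed $3q$. Whenever $F$ gains an orthonormal basis vector, shrink $U$ by Lemma 2(b) with $\eta=\alpha/(200q^2)$. Then $\operatorname{diam}P_FU\le\alpha/(100q)$ throughout.

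In round $j$, add $a_j$ to $F$ and apply Lemma 2(c). For a suitable choice of $v_j=\pm v$, one of the sets $U_\pm$ satisfies $\langle v_j,\cdot\rangle\ge\alpha/4$. Replace $U$ by this set and add $v_j$ to $F$. Then pick $x_j\in U$ and add it to $F$ as well. Return

$$\xi_j=\theta_j\langle v_j,x_j\rangle,\qquad\theta_j=\tfrac12-\tfrac j{4q}.$$

In total, $\nu(U)$ falls by a factor of at most $3^q(1+D/\eta)^{3q}$, so it stays above one.

Put $m_{jl}=\langle v_j,x_l\rangle/\langle v_j,x_j\rangle$. This matrix is upper triangular with unit diagonal, and $|m_{jl}-1|\le1/(25q)$ for $l>j$. Solve $\sum_lm_{jl}t_l=\theta_j$ by back substitution, starting from $t_q=1/4$. If $t_l\ge0$ for all $l>j$, then equation $j+1$ shows that $\sum_{l>j}t_l\le1$. Consequently

$$t_j=\theta_j-\theta_{j+1}+\sum_{l>j}(m_{j+1,l}-m_{jl})t_l\ge\frac1{4q}-\frac2{25q}>0 .$$

Thus all $t_l$ are nonnegative, and the first equation gives $\sum_lt_l\le1$. Take $x^*=\sum_lt_lx_l$. ∎

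**Theorem 12.** *Fix any $X$, $\mathcal K$ and numerical parameters as in Section 2. Consider a deterministic method that finds an $(\epsilon_p,\epsilon_o)$-primal solution of every instance satisfying A.1 and A.2 with quadratic $f$. Then:*

*a) it uses at least $n_A/(C\Lambda)-2$ products on some instance with $f=0$;*

*b) it uses at least $n_f/(C\Lambda)-2$ gradient calls on some instance with $\mathcal A=0$.*

*Proof.* a) Let $q=\lfloor(n_A-1)/(C\Lambda)\rfloor$, which we may assume positive. By the minimality of $n_A$, the sets $X$ and $Y$ contain trees of depth $n_A-1$ whose gaps satisfy $M\alpha\alpha'>2^9\epsilon_p$. Since $\alpha\le D$ and $\alpha'\le2$, both $D/\alpha$ and $2/\alpha'$ are at most $MD/\epsilon_p$. So Lemma 11 applies to both sets.

Denote its outputs by $(v_j,\xi_j,x^*)$ for $X$ and by $(v'_j,\xi'_j,y^*)$ for $Y$. Put $u_j=v'_j/\xi'_j$, $u_{q+1}=0$ and $c=M\alpha\alpha'/2^9>\epsilon_p$. Define

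$$\mathcal A(x):=c\Big(u_1-\sum_{j=1}^q(u_j-u_{j+1})\frac{\langle v_j,x\rangle}{\xi_j}\Big).$$

Then $\|A\|\le2c(16/\alpha)(16/\alpha')=M$ and $\mathcal A(x^*)=0$. Moreover,

$$\langle y^*,\mathcal A(x)\rangle=c\,(1-\langle v_q,x\rangle/\xi_q).$$

Suppose that the method uses at most $q-1$ products, padding with zero queries if necessary. Generate $v_1'$ first, which fixes $b$. At the $j$-th product, generate $v_j$ and $v'_{j+1}$. Give the query vector to the strategy for its own space, and give zero to the other strategy. All vectors generated later in that space are orthogonal to the query, so the answer is already determined.

Finally, generate $v_q$ orthogonal to the output $\hat x$. Then $d_{\mathcal K^*}(\mathcal A(\hat x))\ge\langle y^*,\mathcal A(\hat x)\rangle=c>\epsilon_p$.

b) We may assume $n_f>1$. Consider an auxiliary system $A'x=b'$ with $n_f$ rows and $\|A'\|\le1$ that is solvable in $X$. The function $f(x)=\frac L2\|A'x-b'\|^2$ satisfies A.2, and a gradient call for it can be simulated by two products. An $\epsilon_o$-minimizer has residual at most $\sqrt{2\epsilon_o/L}$.

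For the auxiliary problem, $Y$ is the unit ball of $\mathbb R^{n_f}$. For $N<n_f$ we therefore have

$$s_N(X)s_N(Y)\ge2s_N(X)/\sqrt N>2^9\sqrt{2\epsilon_o/L}.$$

So its number $n_A$ is at least $n_f$, and the argument of a) applies. ∎

**Corollary 13.** *Under A.1 and A.2, the following hold for deterministic methods, up to additive constants and factors polynomial in $\Lambda$.*

*a) For quadratic objectives and every $X$ and $\mathcal K$, the optimal total number of oracle calls is $n_f+n_A$. If $n_A\ge n_f$ or $\mathcal K^*=\{0\}$, one method is optimal in both counts.*

*b) Suppose that, for some $\kappa\ge1$, we have $\bar s_N(X)\le\kappa s_N(X)$ and $s_N(Y)\ge2/(\kappa\sqrt N)$ for all $N\le\max\{\bar n_f,\bar n_A\}$. Then, for smooth convex objectives, each count in Theorem 10(a) is at most the optimal count for the tolerances $(\epsilon_p/\kappa^2,\epsilon_o/\kappa^2)$.*

*Proof.* Part a) combines Theorems 9, 10(b) and 12. In b), the definitions show that $\bar n_f$ and $\bar n_A$ are at most the values of $n_f$ and $n_A$ at the smaller tolerances. Now apply Theorem 12. ∎

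### 5.1 Examples

Besides (2), three estimates suffice for the examples.

(i) Suppose that an orthogonal projection of $U$ contains the vertices of an $N$-dimensional cube of edge $\alpha$. Then $s_N(U)\ge\alpha$.

(ii) We have $s_N(U)\le\sqrt{2\pi}\,\mathbb E\sigma_U(\gamma)/N$. Indeed, let $U_\pm$ be the leaf sets of the two halves of a tree. The function $\sigma_{U_+}-\sigma_{U_-}$ grows at rate at least $\alpha$ along the direction of the tree. So $\mathbb E\max\{\sigma_{U_+}(\gamma),\sigma_{U_-}(\gamma)\}$ exceeds the average of the two expectations by at least $\alpha/\sqrt{2\pi}$.

(iii) If $2^k$ balls of radius $r$ cover $U$, then $s_{6k}(U)\le4r/\sqrt k$. Indeed, for a tree of depth $6k$, the leaves in some ball have $\nu>3^k$. Lemma 2(c) with $F=\{0\}$ gives a tree of depth $k$ and half the gap in that ball, and (2) applies.

By (i) and (2), the set $Y$ has $s_N(Y)\asymp N^{-1/2}$ for $N<m$ in the case of equations, the orthant and the Lorentz cone. We call these cones *standard*. By (i) and (ii), the simplex has $1/N\le s_N\le\bar s_N\le C\sqrt{\log n}/N$ for $N<n$.

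For the positive semidefinite matrices of order $p$ and trace one, (ii) gives $\bar s_N\le C\sqrt p/N$. This is sharp for $p\le N\le p^2/8$. To see it, let $r=\lceil2N/p\rceil$ and apply (i) to the matrices $WW^T/(2r)$, where $W$ stacks $I_r$ on a $(p-r)\times r$ matrix with entries $\pm(p-r)^{-1/2}$.

Finally, let $\mathcal K=\{y:y_1\ge\dots\ge y_m\ge0\}$. Then (1) imposes *cumulative* constraints: all partial sums of $Ax-b$ are nonnegative. For $N\le m$, the vectors with first $N$ entries $(N-i+e_i)/N^{3/2}$, $e_i\in\{0,1\}$, and the others zero give $s_N(Y)\ge N^{-3/2}$.

Conversely, points of $-Y$ satisfy $y_i\le i^{-1/2}$. On each range $2^j\le i<2^{j+1}$, round the entries down to multiples of $2^{-j/2}/q$. This covers $-Y$ by $(m+1)^{q\log(2m)}$ balls of radius $\sqrt{\log(2m)}/q$. By (iii), the bound $N^{-3/2}$ is sharp up to powers of $\log(2m)$.

The table lists the resulting simultaneously optimal counts. We omit logarithms, including those of the dimensions, and assume that the counts lie in the ranges of $N$ given above.

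| $X$ | Cone | Objective | Gradients | Products |
|---|---|---|---|---|
| unit ball | standard | smooth | $(L/\epsilon_o)^{1/2}$ | $M/\epsilon_p$ |
| simplex | standard | smooth | $(L/\epsilon_o)^{1/3}$ | $(M/\epsilon_p)^{2/3}$ |
| trace-one semidefinite matrices | standard | smooth | $(pL/\epsilon_o)^{1/3}$ | $p^{1/3}(M/\epsilon_p)^{2/3}$ |
| unit ball | cumulative | quadratic | $(L/\epsilon_o)^{1/2}$ | $(M/\epsilon_p)^{1/2}$ |
| simplex | cumulative | quadratic | $(L/\epsilon_o)^{1/3}$ | $(M/\epsilon_p)^{2/5}$ |

For the unit ball the counts should not exceed $n$, and the first row recovers the classical rates. The last two rows assume that the product count is the larger one.

Two questions remain open. We do not know whether the term $n_f$ can be removed from the product count in Theorem 9 for every cone. We also do not know whether that theorem holds for all smooth objectives.

## Appendix

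**Proof of Proposition 3.** We use three standard facts.

- *Pisier's inequality* [15, Theorem 2.5]. Let $Z$ be a symmetric convex body at Banach–Mazur distance $d$ from a Euclidean ball. Let $u(\gamma)\in Z$ be measurable and $U=\mathbb E[u(\gamma)\gamma^T]$. Then $\mathbb E\|U\gamma\|_Z\le C\log(1+d)$, where $\|\cdot\|_Z$ is the norm with unit ball $Z$.
- *Sudakov's inequality* [16, Chapter 7]. A set $U$ with $\mathbb E\sigma_U(\gamma)\le w$ is covered by at most $2^{Cw^2/r^2}$ balls of radius $r$.
- *Chevet's inequality* [16, Chapter 8]. If $\mathsf G$ is a standard Gaussian matrix with $q$ columns and $\Gamma\succeq0$, then $\mathbb E\|\Gamma^{1/2}\mathsf G\|\le C(\sqrt{\operatorname{tr}\Gamma}+\sqrt{q\|\Gamma\|})$.

Translate so that $0\in X$, and put $\lambda=\log(2+k+D/\delta)$. Let $Z$ be the sum of $X-X$ and the ball of radius $\delta$, so that $X\subset Z$.

Take differences of the predictors of Lemma 1. For $q=\lceil Ck\lambda\rceil$ with $C$ large, this gives a family $\mathcal P$ with

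$$|\mathcal P|\le(1+2q(D/\delta+2))^{2k}<2^{q/3-1}.\tag{7}$$

For each point of $Z$ and each sequence of length at most $2q$, some member is $3\delta$-accurate. Put $w=C_2\delta q\lambda^2$, where $C_2$ is a large absolute constant.

*Step 1. There is a subspace $S_0$ with $\dim S_0<q$ such that $\mathbb E\sigma_Z(P_E\gamma)\le w$ for every subspace $E\perp S_0$ of dimension at most $q$.*

The argument follows the volumetric idea of Milman and Pisier [11]. Start with $S_0=\{0\}$ and suppose that some $E$ violates the bound. Let $u(\gamma)$ maximize $\langle P_E\gamma,\cdot\rangle$ over $Z$, and let $U=\mathbb E[u(\gamma)\gamma^T]$. Then $\mathbb E\|U\gamma\|_Z\le C'\lambda$ for an absolute constant $C'$, and $\operatorname{tr}(P_EU)>w$.

The matrix $P_EU$ has rank at most $q$. So for some $j\le q$, its $j$-th singular value is at least $w/(j(1+\ln q))$. Let $V_1$ consist of its first $j$ left singular vectors. Let $U_1$ be $U$ times the matrix of its first $j$ right singular vectors. Then $V_1^TU_1$ is the diagonal matrix of these singular values, and $\mathbb E\|U_1\gamma\|_Z\le C'\lambda$ by Jensen's inequality. Add the range of $U_1$ to $S_0$ and repeat.

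If the claim is false, this produces pairs $(V_i,U_i)$ with $j_i$ columns and $q\le h:=\sum_i j_i<2q$. For independent Gaussian vectors $\gamma_i$, the vector

$$\bar u=\sum_i\frac{j_i}{4C'\lambda q}\,U_i\gamma_i$$

lies in $Z$ with probability at least $1/2$, by Markov's inequality.

Put $V=[V_1,V_2,\dots]$. Since $V_i^TU_{i'}=0$ for $i'<i$, the vector $V^T\bar u$ is the image of a standard Gaussian vector under a triangular matrix. For large $C_2$, its diagonal entries are at least $6\delta$. Hence $V^T\bar u$ falls in any given cube of edge $6\delta$ with probability at most $2^{-h}$.

Applying $\mathcal P$ to the columns of $V$ covers $V^TZ$ by $|\mathcal P|$ such cubes. Thus $1/2\le|\mathcal P|2^{-q}$, contrary to (7).

*Step 2. If $0\preceq\Gamma\preceq2I$, $\operatorname{tr}\Gamma\le2q$ and the range of $\Gamma$ is orthogonal to $S_0$, then $\mathbb E\sigma_Z(\Gamma^{1/2}\gamma)\le Cw$.*

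Condition on $\mathsf G$ and apply Step 1 to the range $E$ of $\Gamma^{1/2}\mathsf G$. Let $\gamma'$ be standard Gaussian in $\mathbb R^q$. The covariance of $\Gamma^{1/2}\mathsf G\gamma'$ is at most $\|\Gamma^{1/2}\mathsf G\|^2P_E$. Jensen's and Chevet's inequalities give $\mathbb E\sigma_Z(\Gamma^{1/2}\mathsf G\gamma')\le C\sqrt q\,w$. Finally, $\mathsf G\gamma'$ has the law of $\|\gamma'\|\gamma$, and $\mathbb E\|\gamma'\|\ge\sqrt{q/2}$.

*Step 3. A sequence of trees.*

Let $N=\lceil C_3q\lambda^3\rceil$, where $C_3$ is a large absolute constant. Suppose that no subspace of dimension at most $2q$ is $(\delta,N)$-flattening. Then for each such $S$, the set $P_{S^\perp}X$ has a tree of some gap $\alpha\ge\delta$ and depth $d>N\delta/\alpha$. Necessarily $d\le k$.

We extract a tree whose directions are orthonormal along each path. Work in $S^\perp$. At each node apply Lemma 2(c), with $F$ spanned by the earlier directions. Then apply Lemma 2(b) to both parts, with the new direction and $\eta=\alpha/(2d)$. The result has gap $\alpha/2$, and its depth can be taken between $\max\{1,d/(C\lambda)\}$ and $d$. Lift its leaves to $X$.

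We obtain such trees successively, with depths $d_i$ and gaps $\alpha_i$. Let $\Gamma_i$ be the expected sum of $gg^T$ along a uniformly random path of tree $i$. Then $\Gamma_i\preceq I$ and $\operatorname{tr}\Gamma_i=d_i$. For tree $i$, let $S$ be the sum of $S_0$ and the eigenspaces of $\sum_{i'<i}\Gamma_{i'}$ with eigenvalues at least one.

Stop as soon as $h:=\sum_id_i\ge q$. Then every $S$ used has dimension at most $2q$, and $h\le2q$. Each $\Gamma_i$ is added on an invariant subspace where the previous sum is below $I$. Hence $\Gamma:=\sum_i\Gamma_i\preceq2I$, and Step 2 applies to $\Gamma$. Also,

$$\alpha_id_i\ge C_4w,\tag{8}$$

where $C_4$ can be made as large as we like by increasing $C_3$.

*Step 4. A convex combination that reveals too much.*

Let $u^i$ be independent uniformly random leaves of the trees, and put $a_i=12\delta/\alpha_i$. By (8), $\sum_ia_i\le24\delta q/(C_4w)\le1$. Thus $\bar u:=\sum_ia_iu^i\in X$.

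By Step 2 and Sudakov's inequality, the leaves of tree $i$ can be partitioned into at most $2^{d_i/8}$ cells. Each cell has diameter at most $Cw/\sqrt{d_i}$ in the seminorm $\|\Gamma^{1/2}\cdot\|$. Let $m^i$ be the mean of the cell containing $u^i$. The vectors $e^i=u^i-m^i$ are independent and have mean zero.

Concatenate the random paths. This gives $h$ independent fair signs and directions $g_1,\dots,g_h$, each direction being determined by the earlier signs. For a time $t$ belonging to tree $i$,

$$\langle g_t,\bar u\rangle-\sum_{i'\ne i}a_{i'}\langle g_t,m^{i'}\rangle=a_i\langle g_t,u^i\rangle+I_t,\qquad I_t:=\sum_{i'\ne i}a_{i'}\langle g_t,e^{i'}\rangle .\tag{9}$$

For large $C_4$, independence and (8) give

$$\mathbb E\sum_tI_t^2\le\sum_ia_i^2\,\mathbb E\|\Gamma^{1/2}e^i\|^2\le C\sum_i\frac{\delta^2w^2}{\alpha_i^2d_i}\le\frac{C\delta^2h}{C_4^2}\le\frac{9\delta^2h}{20}.$$

So, with probability at least $1/2$, at most $h/10$ times have $|I_t|\ge3\delta$.

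The values of $a_i\langle g_t,u^i\rangle$ on the two branches at time $t$ are at least $12\delta$ apart. A member of $\mathcal P$, together with one cell from each tree, therefore defines a rule for guessing each sign from the earlier ones. The rule estimates the left side of (9) and compares the estimate with the middle of this gap. If the predictor is accurate for $\bar u$ and the cells are the true ones, the guess is correct whenever $|I_t|<3\delta$. Hence, with probability at least $1/2$, one of at most $|\mathcal P|2^{h/8}$ fixed rules makes at most $h/10$ errors.

For any fixed rule, the number of errors is binomial with parameters $h$ and $1/2$. By Hoeffding's inequality, it is at most $h/10$ with probability at most $e^{-0.32h}$. Therefore

$$1/2\le|\mathcal P|\,2^{h/8}e^{-0.32h}\le|\mathcal P|\,2^{-q/3},$$

which contradicts (7). So a $(\delta,N)$-flattening subspace exists, and $N=\mathcal O(k\lambda^4)$. ∎
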